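\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\cL{\mathcal{L}}

\title[Global stability of the SICA model]{Global stability of the SICA
HIV/AIDS model with standard incidence and AIDS-induced death}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 92D30, 34D23; Secondary: 34C23.}
\keywords{Human immunodeficiency virus, treatment, standard incidence,
endemic equilibrium, global stability, Hopf bifurcation, coinfection.}

\begin{document}

\begin{abstract}
We study the HIV-only sub-model (SICA model) of the TB-HIV/AIDS coinfection
model of Silva and Torres. Its endemic equilibrium was known to be locally
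stable for basic reproduction numbers near one, and globally stable when
AIDS-induced death is neglected. We prove that it is globally asymptotically
stable, among states with infection, whenever the basic reproduction number
exceeds one, for every AIDS-induced death rate. The result extends to models with
constant recruitment, standard incidence, no return to susceptibility and three
infected classes, with arbitrary transfer rates and infectivities, provided
that all new infections enter one class and no infected class has lower
mortality than that one. Under these hypotheses the number three is optimal:
with four classes there can be instability and periodic solutions. For the
coinfection model, we obtain convergence to the HIV-endemic state under an
explicit bound on TB transmission.
\end{abstract}

\maketitle

\section{Introduction}

Infection with the human immunodeficiency virus (HIV) lasts for life and passes
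through stages that differ widely in infectivity and mortality. Antiretroviral
therapy (ART) moves patients to a chronic stage, from which they may return if
treatment is interrupted. Untreated patients progress to acquired
immunodeficiency syndrome (AIDS). Since the number of sexual contacts of a person
depends little on the size $N$ of the population, transmission is usually
described by the standard incidence, in which $N$ appears as a denominator.
Deaths from AIDS change $N$, and so act back on transmission.

Silva and Torres \cite{ST15} proposed a model for coinfection with HIV and
tuberculosis (TB) that has these features. Its HIV-only sub-model is now called
the SICA model. They showed that this sub-model has a unique endemic equilibrium
when its basic reproduction number $R_1$ exceeds one, and that this equilibrium is
locally asymptotically stable for $R_1$ near one \cite[Theorem~3.8]{ST15}.
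Global stability was later proved when the AIDS-induced death rate is zero
(see \cite[Theorem~4.6]{ST20}), and for variants with mass action
incidence \cite{ST17,ST17b} or with an incidence that depends only on the
susceptible and asymptomatic untreated classes \cite{Lotfi}. In all these cases
the denominator $N$ is absent or asymptotically constant. The parameters used in
applications are not covered: the calibration to Cape Verde reported in
\cite{ST20} has standard incidence, an AIDS-induced death rate of one per year,
and $R_1>4$.

For models with many stages, global stability has been obtained with Lyapunov
functions of Volterra type (see, e.g., \cite{Avram,GL,GLS}). This method covers
mass action and several nonlinear incidences, but the sign conditions behind it
are lost when the incidence is divided by a variable $N$. Particular
low-dimensional models with such a denominator have been treated by compound
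matrices \cite{McC,ZM} or by Lyapunov functions involving $N$ \cite{Vargas}. No
result can hold for arbitrary stage structures, since Thieme and Castillo-Chavez
\cite{TCC} showed that infectivity depending on the age of infection can
destabilize the endemic equilibrium.

In this paper, we prove global stability for the original SICA model for all
$R_1>1$ and all AIDS-induced death rates (Corollary~\ref{cor:SICA}). To our
knowledge this was open. It is a special case of Theorem~\ref{thm:main}, which
allows any transfer rates and infectivities among three infected classes, as long
as the class that receives the new infections has the lowest mortality. The
theorem also covers the SICA model with any number of parallel treatment classes.
Theorem~\ref{thm:four} shows that three cannot be replaced by four.

The text is arranged as follows. Section~\ref{sec:model} introduces the models
and reduces global stability to a statement about compact invariant sets.
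Section~\ref{sec:sub} contains the global stability theorem and the example with
four classes. Section~\ref{sec:full} deals with the coinfection model, and
Section~\ref{sec:final} lists what remains open.

\section{Model formulation and basic properties}
\label{sec:model}

The SICA model has four compartments: susceptible individuals ($S$), infected
individuals without AIDS symptoms ($I_H$), individuals with AIDS ($A$), and
individuals under treatment ($C_H$). Its equations are
\begin{equation}
\label{eq:SICA}
\begin{cases}
\dot S=\Lambda-\lambda_H S-\mu S,\\
\dot I_H=\lambda_H S-C_1I_H+\alpha_1A+\omega_1C_H,\\
\dot A=\rho_1I_H-C_2A,\\
\dot C_H=\phi I_H-C_3C_H,
\end{cases}
\qquad
\lambda_H=\beta_2\,\frac{I_H+\eta_AA+\eta_CC_H}{S+I_H+A+C_H},
\end{equation}
where $C_1=\rho_1+\phi+\mu$, $C_2=\alpha_1+\mu+d_A$ and $C_3=\omega_1+\mu$. All
parameters are positive, and $d_A$ is the AIDS-induced death rate. The basic
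reproduction number is
\[
R_1=\frac{\beta_2\,(C_2C_3+\eta_A\rho_1C_3+\eta_C\phi C_2)}
{C_1C_2C_3-\alpha_1\rho_1C_3-\omega_1\phi C_2}.
\]

We consider a more general model, with infected classes
$X=(X_1,\dots,X_n)^T$. Individuals are recruited at a rate $\Lambda>0$ and die
naturally at a rate $\mu>0$. Class $i$ has infectivity $b_i\ge0$ and
disease-induced death rate $d_i\ge0$. Its members move to class $l$ at a rate
$q_{il}\ge0$, with $q_{ii}=0$. New infections enter class $1$, and every class is
assumed to be reachable from class $1$ through positive transfer rates. Put
$K_i=\mu+d_i+\sum_lq_{il}$, and let $V$ be the matrix with $V_{ii}=K_i$ and
$V_{li}=-q_{il}$ for $l\ne i$. With $\e=(1,0,\dots,0)^T$ and
$\one=(1,\dots,1)^T$, the model is
\begin{equation}
\label{eq:model}
\dot S=\Lambda-\mu S-J,\qquad \dot X=J\e-VX,
\end{equation}
where
\[
J=\frac{SF}{N},\qquad F=b^TX,\qquad N=S+Y,\qquad Y=\one^TX .
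\]
System \eqref{eq:SICA} is the case $X=(I_H,A,C_H)^T$,
$b=\beta_2(1,\eta_A,\eta_C)^T$, $d=(0,d_A,0)^T$.

\subsection{Positivity and boundedness of solutions}

The state space is $\R_+^{n+1}\setminus\{0\}$. Both this set and the open orthant
are positively invariant. The total population satisfies
\begin{equation}
\label{eq:N}
\dot N=\Lambda-\mu N-D,\qquad D=d^TX,
\end{equation}
so on each forward solution $N$ stays between two positive constants.

The matrix $V$ has nonpositive off-diagonal entries and positive column sums,
since $V^T\one=\mu\one+d$. Hence $V$, $V^T$ and their principal submatrices are
nonsingular M-matrices. For such a matrix $G$, and in particular for a positive
number $G$, we have $G^{-1}\ge0$, and $e^{-Gt}\ge0$ decays exponentially.

A set is called invariant if it is a nonempty union of orbits defined for all
$t\in\R$. On a compact invariant set $\Gamma$, system \eqref{eq:model} defines a
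flow $\Phi_t$, and a dot denotes the derivative along this flow. If $a$ is
continuous on $\Gamma$, then the equation $\dot\zeta=a-G\zeta$ has exactly one
continuous solution on $\Gamma$, namely
\begin{equation}
\label{eq:filter}
\zeta(x)=\int_0^\infty e^{-Gt}\,a(\Phi_{-t}x)\,dt .
\end{equation}
It is nonnegative if $a\ge0$. In the scalar case it is positive if $a>0$.

\subsection{Existence of an endemic equilibrium}

The basic reproduction number of \eqref{eq:model} is $R_0=b^TV^{-1}\e$. For
\eqref{eq:SICA} it equals $R_1$. At an equilibrium with $J^*>0$ we have
$X^*=J^*V^{-1}\e$, hence $F^*=R_0J^*$ and $N^*=R_0S^*$. So an endemic equilibrium
$\Sigma^*=(S^*,X^*)$ exists exactly when $R_0>1$, and it is unique. With
$T=\one^TV^{-1}\e$, it is given by
\begin{equation}
\label{eq:EE}
J^*=\frac{\Lambda(R_0-1)}{R_0-1+\mu T},\qquad
S^*=\frac{TJ^*}{R_0-1},\qquad X^*=J^*V^{-1}\e .
\end{equation}
All its components are positive. From now on $R_0>1$. A star denotes the value at
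$\Sigma^*$ and a tilde the deviation from it, as in $\tilde Y=Y-Y^*$. By
\eqref{eq:N}, $\Lambda>D^*$.

\subsection{Persistence}

Let $w^T=b^TV^{-1}\ge0$, $\cL=w^TX$ and $\bar K=\max_iK_i$. Since
$b_i\le K_iw_i$, we have
\begin{equation}
\label{eq:L}
\dot\cL=R_0J-F=\Bigl(R_0\frac SN-1\Bigr)F,\qquad 0\le F\le\bar K\cL .
\end{equation}
If $\cL(0)=0$, then $\cL$ and $J$ vanish for all $t\ge0$ and the disease dies out.
So $\{\cL>0\}$ is the largest set that $\Sigma^*$ can attract. It contains the
open orthant, and it equals $\{X\neq0\}$ when all $b_i$ are positive.

\begin{lemma}
\label{lem:pers}
Let $R_0>1$.
\begin{enumerate}
\item[(i)] If $\cL(0)>0$, then $\inf_{t\ge0}\cL(t)>0$.
\item[(ii)] A compact invariant set on which $\cL>0$ lies in the open orthant.
\item[(iii)] If $\{\Sigma^*\}$ is the only compact invariant subset of the open
orthant, then $\Sigma^*$ is globally asymptotically stable in $\{\cL>0\}$.
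\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $0<N_-\le N(t)\le N_+$. Choose $0<\varepsilon<\cL(0)$ and $\tau>0$ with
\[
N_+e^{-\mu\tau}+\bar K\varepsilon/\mu<(1-1/R_0)N_- .
\]
Suppose that $\cL(t_0)=\varepsilon$ and $\cL\le\varepsilon$ on $[t_0,t_1]$. On
this interval $\dot Y\le\bar K\varepsilon-\mu Y$. For $t_0+\tau\le t\le t_1$ this
gives $R_0S>N$, so $\dot\cL\ge0$. As $\dot\cL\ge-\bar K\cL$ at all times, we get
$\cL\ge\varepsilon e^{-\bar K\tau}$ on $[t_0,t_1]$, and hence on $[0,\infty)$.

(ii) We have $S>0$, because $\dot S=\Lambda$ where $S=0$. If $X_1(t_0)=0$, then
$\dot X_1\ge J-K_1X_1$ forces $J=0$ on $(-\infty,t_0]$. By \eqref{eq:filter},
$X(t_0)=0$, which contradicts $\cL>0$. So $X_1>0$ on the set. If $X_i>0$ on the set
and $q_{il}>0$, then \eqref{eq:filter} gives $X_l>0$. Hence all $X_l$ are positive.

(iii) By (i) and (ii), every solution with $\cL(0)>0$ has $\omega$-limit set
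$\{\Sigma^*\}$. Suppose that $\Sigma^*$ is not stable. Then there are a closed ball
around $\Sigma^*$ in the open orthant, and initial points tending to $\Sigma^*$,
whose orbits reach the boundary of the ball. The first hitting times tend to
infinity. So a limit point $y$ of the first hitting points has a complete backward
orbit in the ball. Its forward orbit tends to $\Sigma^*$. The closure of the orbit
of $y\ne\Sigma^*$ is then a compact invariant subset of the open orthant, a
contradiction.
\end{proof}

\section{Analysis of the HIV-only model and its extensions}
\label{sec:sub}

In this section we prove the following result.

\begin{theorem}
\label{thm:main}
Let $R_0>1$, and assume one of the following:
\begin{enumerate}
\item[(a)] $n\le2$;
\item[(b)] $n$ is arbitrary, $q_{il}=0$ whenever $i,l\ge2$, and
$d_1=\dots=d_{n-1}\le d_n$;
\item[(c)] $n=3$ and $d_1\le\min\{d_2,d_3\}$.
\end{enumerate}
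Then $\{\Sigma^*\}$ is the only compact invariant set of \eqref{eq:model} in
$\{\cL>0\}$, and $\Sigma^*$ is globally asymptotically stable in $\{\cL>0\}$.
\end{theorem}

The SICA model satisfies (c). It also satisfies (b) if $A$ is listed last.

\begin{corollary}
\label{cor:SICA}
For all positive parameter values with $R_1>1$, the endemic equilibrium $\Sigma_H$
of \eqref{eq:SICA} is globally asymptotically stable in
$\{(S,I_H,A,C_H)\in\R_+^4: I_H+A+C_H>0\}$.
\end{corollary}

Until the end of Section~\ref{sec:proof}, $\Gamma$ is a compact invariant subset of
the open orthant. By Lemma~\ref{lem:pers}, it is enough to show that
$\Gamma=\{\Sigma^*\}$.

For continuous functions $a_1,a_2$ on $\Gamma$, we write $a_1\succeq a_2$ if
\[
a_1-a_2\ge\dot\Psi\quad\text{on }\Gamma
\]
for some continuous $\Psi:\Gamma\to\R$ that is continuously differentiable along
the flow. Such relations can be chained, added, and multiplied by nonnegative
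constants. They are dissipation inequalities in the sense of Willems
\cite{Willems}. We use the convex functions
\[
g(x)=x-1-\ln x,\qquad h(x)=x\ln x-x+1\qquad(x>0),
\]
which are nonnegative and vanish only at $x=1$.

\subsection{A criterion for global stability}

Here $n$ and all the rates are arbitrary. Put
\[
s=\frac S{S^*},\quad m=\frac N{N^*},\quad j=\frac J{J^*},\quad f=\frac F{F^*},
\quad x_i=\frac{X_i}{X_i^*},\quad v_i=\frac{\dot X_i}{K_iX_i},
\]
and $u=s/m=j/f$. Consider the function
\[
U=S^*m\,h(u)+Y^*g(m).
\]
Its derivative is
\[
\dot U=\dot S\ln u+\bigl[S^*(1-u)+Y^*(1-1/m)\bigr]\dot m ,
\]
and the bracket equals $(N-S-Y^*)/m=\tilde Y/m$. We substitute
\[
\dot S=\mu S^*(1-s)-J^*(j-1),\qquad \dot m=\mu(1-m)-\tilde D/N^*,
\]
and use the identity $(1-mu)\ln u+(1-u)(1-m)=-g(u)-mh(u)$. This gives
\begin{equation}
\label{eq:U}
-\dot U=\mu W+J^*(j-1)\ln u+\frac{\tilde D\tilde Y}{N},
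\end{equation}
where
\[
W=S^*\bigl(g(u)+mh(u)\bigr)+Y^*\frac{(m-1)^2}{m}\ge0 .
\]
Note that $W=0$ implies $u=m=1$, and so $S=S^*$.

The next lemma bounds the middle term of \eqref{eq:U}. It is a form of the Volterra
estimate used in \cite{GL,GLS}, in which we keep one remainder term.

\begin{lemma}
\label{lem:volterra}
We have $1+v_1>0$ and $J^*(j-1)\ln u\succeq K_1X_1^*\,g(1+v_1)$.
\end{lemma}

\begin{proof}
Put $x_0=j$, $p_{10}=J^*/(K_1X_1^*)$, $p_{i0}=0$ for $i\ge2$, and
$p_{il}=q_{li}X_l^*/(K_iX_i^*)$ for $l\ge1$. The equations for $X$ become
\[
x_i(1+v_i)=\sum_{l=0}^np_{il}x_l,\qquad\text{with}\quad\sum_{l=0}^np_{il}=1 .
\]
In particular $1+v_i>0$. Take logarithms and use concavity. Since
$-\ln(1+v_i)=g(1+v_i)-v_i$, and $v_i$ is the derivative of $K_i^{-1}\ln X_i$,
we get
\begin{equation}
\label{eq:logs}
\ln x_i\succeq\sum_{l=0}^np_{il}\ln x_l+g(1+v_i).
\end{equation}
Let $\ell_i=\ln x_i-\ln x_1$. For $i\ge2$, \eqref{eq:logs} gives
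$\ell_i-\sum_{l\ge2}p_{il}\ell_l\succeq0$. The matrix of this system is
$\operatorname{diag}(K_iX_i^*)^{-1}V_0\operatorname{diag}(X_i^*)$, where $V_0$ is $V$
without its first row and column. Its inverse is nonnegative, so $\ell_i\succeq0$
for all $i$. Now \eqref{eq:logs} with $i=1$ yields
\[
p_{10}(\ln x_1-\ln j)\succeq g(1+v_1).
\]
As $f$ is a convex combination of $x_1,\dots,x_n$ with constant weights, we also
have $\ln f\succeq\ln x_1$. Finally, $j\ln(j/f)\ge j-f=\dot\cL/F^*$ by
\eqref{eq:L}. Therefore
\[
(j-1)\ln u=j\ln(j/f)+\ln f-\ln j\succeq\ln x_1-\ln j\succeq g(1+v_1)/p_{10}.
\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:crit}
If
\begin{equation}
\label{eq:crit}
\frac{\tilde D\tilde Y}{N}+K_1X_1^*\,g(1+v_1)\succeq0,
\end{equation}
then $\Gamma=\{\Sigma^*\}$. In particular, this holds if
$\tilde D\tilde Y/N\succeq0$.
\end{proposition}

\begin{proof}
By \eqref{eq:U}, Lemma~\ref{lem:volterra} and \eqref{eq:crit}, there is a continuous
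$\Psi$ on $\Gamma$ with $\dot\Psi\le-\mu W$. On a complete orbit along which $\Psi$
is constant we have $W=0$, hence $S=S^*$ and $J=J^*$, hence $X=X^*$ by
\eqref{eq:filter}. Now take any complete orbit in $\Gamma$. Along it $\Psi$ is
monotone and bounded, so $\Psi$ is constant on its $\alpha$-limit set and on its
$\omega$-limit set. Both sets are therefore $\{\Sigma^*\}$. Then $\Psi$ has the same
limit at $\pm\infty$, so it is constant along the orbit, and the orbit is
$\Sigma^*$.
\end{proof}

\subsection{Estimates weighted by the total population}

The product $\tilde D\tilde Y$ is a quadratic form in $\tilde X$. The difficulty in
\eqref{eq:crit} is the weight $1/N$, which may vary faster than some classes relax.
This happens for the chronic class of \eqref{eq:SICA} when $d_A$ is large. The case
$c>0$ of the next lemma is designed for this situation.

\begin{lemma}
\label{lem:weight}
Let $K>0$, and let $a,\zeta$ be continuous real functions on $\Gamma$ with
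$\dot\zeta=a-K\zeta$. Suppose that, for some constant $c\ge0$,
\[
E:=\dot N+KN+ca>0\quad\text{on }\Gamma .
\]
Then $a\zeta/N\succeq0$.
\end{lemma}

\begin{proof}
If $c=0$, then
\[
\frac{d}{dt}\frac{\zeta^2}{2N}
=\frac{a\zeta}{N}-\frac{\zeta^2}{2N^2}(\dot N+2KN)\le\frac{a\zeta}N .
\]
If $c>0$, put $M=N+c\zeta$. Then $\dot M=E-KM$, so $M>0$ by \eqref{eq:filter}. With
$r=M/N$ we have $r-1=c\zeta/N$, and
\begin{align*}
\frac{d}{dt}\bigl(Nh(r)\bigr)&=\dot M\ln r+(1-r)\dot N\\
&=(E-KNr)\ln r+(1-r)(E-KN-ca)\\
&=c^2\frac{a\zeta}N-Eg(r)-KNh(r)\le c^2\frac{a\zeta}N . \qedhere
\end{align*}
\end{proof}

We also need to know that, on $\Gamma$, the population cannot decline faster than
class $1$ empties, however large the other death rates are.

\begin{lemma}
\label{lem:K1}
On $\Gamma$ we have $\dot N+K_1N\ge\Lambda$.
\end{lemma}

\begin{proof}
Let $Q:\Gamma\to\R^n$ be the continuous solution of $\dot Q=J\one-V^TQ$. Since
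$\e^Te^{-V^Tt}\one=\one^Te^{-Vt}\e$, formula \eqref{eq:filter} gives $Q_1=Y$. The
vector $P=S\one+Q$ thus has $P_1=N$. From $V^T\one=\mu\one+d$ we get
\[
\dot P=\Lambda\one+Sd-V^TP .
\]
Hence $P\ge0$ by \eqref{eq:filter}. The first row of this equation reads
$\dot N+K_1N=\Lambda+d_1S+\sum_lq_{1l}P_l\ge\Lambda$.
\end{proof}

\subsection{Global stability of the endemic equilibrium}
\label{sec:proof}

We verify \eqref{eq:crit} in each case of Theorem~\ref{thm:main}. Write
$\nu=\mu+d_1$.

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (a)]
For $n=1$ we have $\tilde D\tilde Y=d_1\tilde Y^2\ge0$. For $n=2$ it suffices to
show that $\tilde X_1\tilde X_2/N\succeq0$. This follows from
Lemma~\ref{lem:weight} with $c=d_1/q_{12}$, because
$\dot X_2=q_{12}\tilde X_1-K_2\tilde X_2$ and
$\dot N+K_2N+d_1\tilde X_1\ge\Lambda-d_1X_1^*>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (b)]
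Let $\delta=d_n-d_1\ge0$. Then
\[
\tilde D=d_1\tilde Y+\delta\tilde X_n,\qquad
\dot N\ge\Lambda-\nu N-\delta X_n,\qquad K_i\ge\nu,\qquad K_n\ge\nu+\delta .
\]
It suffices to prove that $\tilde X_i\tilde X_n/N\succeq0$ for each $i<n$. For
$i\ge2$ put $\zeta_i=\tilde X_i/q_{1i}$, so that
$\dot\zeta_i=\tilde X_1-K_i\zeta_i$. Since $\dot N+K_nN>0$,
Lemma~\ref{lem:weight} with $c=0$ gives $\tilde X_1\zeta_n/N\succeq0$.

Now let $2\le i<n$. If $K_i\ge K_n$, define $\zeta$ by
$\dot\zeta=\zeta_i-K_n\zeta$. Then $\zeta_n=\zeta_i+(K_i-K_n)\zeta$, since both
sides solve the equation of $\zeta_n$. Lemma~\ref{lem:weight} with $c=0$ gives
$\zeta_i\zeta/N\succeq0$, and so $\zeta_i\zeta_n/N\succeq0$.

If $K_i<K_n$, define $\zeta$ by $\dot\zeta=\zeta_n-K_i\zeta$. In the same way,
$\zeta_i=\zeta_n+(K_n-K_i)\zeta$. With $c=\delta q_{1n}$ we have
\[
\dot N+K_iN+c\zeta_n\ge\Lambda-\delta X_n^*>0 .
\]
Lemma~\ref{lem:weight} gives $\zeta_n\zeta/N\succeq0$, and again
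$\zeta_i\zeta_n/N\succeq0$.
\end{proof}

Corollary~\ref{cor:SICA} is now proved. Case (c) also uses the second term of
\eqref{eq:crit}.

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (c)]
\emph{Step 1: reduction to a chain.} We replace classes $2$ and $3$ by two classes
in series, as in the canonical form of phase-type distributions \cite{Cumani}. Put
$k=q_{12}+q_{13}>0$, so that $K_1=k+\nu$, and let
\[
\pi_2=\frac1k\begin{pmatrix}q_{12}\\q_{13}\end{pmatrix},\qquad
V_0=\begin{pmatrix}K_2&-q_{32}\\-q_{23}&K_3\end{pmatrix}.
\]
The eigenvalues $\kappa_2\ge\kappa_3>0$ of $V_0$ are real, and
$\kappa_2\ge\max\{K_2,K_3\}$. So the matrix $\kappa_2I-V_0$ is nonnegative, and
$(V_0-\kappa_3I)(\kappa_2I-V_0)=0$. Hence there are $\gamma\ge0$ and a probability
vector $\pi_3$ with
\begin{equation}
\label{eq:pi}
V_0\pi_2=\kappa_2\pi_2-\gamma\pi_3,\qquad V_0\pi_3=\kappa_3\pi_3 .
\end{equation}
(If $\gamma=0$, take for $\pi_3$ a Perron vector of $\kappa_2I-V_0$.) Define $Z_2>0$
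and $Z_3\ge0$ on $\Gamma$ by
\[
\dot Z_2=kX_1-\kappa_2Z_2,\qquad \dot Z_3=\gamma Z_2-\kappa_3Z_3,
\]
and put $Z_2^*=kX_1^*/\kappa_2$ and $Z_3^*=\gamma Z_2^*/\kappa_3$. By \eqref{eq:pi},
both $Z_2\pi_2+Z_3\pi_3$ and $(X_2,X_3)^T$ solve
$\dot\zeta=kX_1\pi_2-V_0\zeta$, so they are equal. With
$\delta_i=(d_2-d_1,\,d_3-d_1)\,\pi_i\ge0$, it follows that
\[
Y=X_1+Z_2+Z_3,\qquad D=d_1Y+\delta_2Z_2+\delta_3Z_3 .
\]
The same identities hold for the starred values. The column sums of $V_0$ are at
least $\mu+d_2$ and $\mu+d_3$. So summing components in \eqref{eq:pi} gives
\begin{equation}
\label{eq:kappa}
\kappa_2-\gamma\ge\nu+\delta_2,\qquad \kappa_2\ge\kappa_3\ge\nu+\delta_3 .
\end{equation}
Also, by \eqref{eq:N},
\begin{equation}
\label{eq:Nlow}
\dot N\ge\Lambda-\nu N-\delta_2Z_2-\delta_3Z_3 .
\end{equation}
Put $B=\tilde Z_2+\tilde Z_3$. We treat separately the terms of
\begin{equation}
\label{eq:layers}
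\tilde D=d_1\tilde Y+\min\{\delta_2,\delta_3\}\,B
+(\delta_2-\delta_3)^+\tilde Z_2+(\delta_3-\delta_2)^+\tilde Z_3 .
\end{equation}

\emph{Step 2: the term $\tilde Z_2$.} By \eqref{eq:kappa} and \eqref{eq:Nlow},
\[
\dot N+\kappa_2N>0,\qquad
\dot N+\kappa_3N+\delta_2\tilde Z_2\ge\Lambda-\delta_2Z_2^*>0 .
\]
Apply Lemma~\ref{lem:weight} to $\zeta=\tilde Z_2$ with $c=0$, and to
$\zeta=\tilde Z_3$ with $c=\delta_2/\gamma$. (If $\gamma=0$, then $\tilde Z_3=0$ and
the second application is not needed.) We obtain
\begin{equation}
\label{eq:adj}
\tilde X_1\tilde Z_2/N\succeq0,\qquad \tilde Z_2\tilde Z_3/N\succeq0 .
\end{equation}
Hence $\tilde Z_2\tilde Y/N\succeq0$.

\emph{Step 3: the term $B$.} Adding the equations for $Z_2$ and $Z_3$, we find
\[
k\tilde Y=(\dot B+K_1B)+(\kappa_2-\gamma-\nu)\tilde Z_2+(\kappa_3-\nu)\tilde Z_3 .
\]
By Lemma~\ref{lem:K1}, Lemma~\ref{lem:weight} applies with $\zeta=B$, $K=K_1$ and
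$c=0$. It gives $B(\dot B+K_1B)/N\succeq0$. The last two coefficients above are
nonnegative by \eqref{eq:kappa}, and $B\tilde Z_i/N\succeq0$ for $i=2,3$ by
\eqref{eq:adj}. Hence $B\tilde Y/N\succeq0$.

If $\delta_3\le\delta_2$ or $\gamma=0$, then \eqref{eq:layers} now gives
$\tilde D\tilde Y/N\succeq0$ and we are done. So assume that $\delta_3>\delta_2$ and
$\gamma>0$. Then $Z_3>0$, and it remains to show that
\begin{equation}
\label{eq:goal}
(\delta_3-\delta_2)\frac{\tilde Z_3\tilde Y}{N}\succeq-K_1X_1^*\,g(1+v_1).
\end{equation}

\emph{Step 4: passing from $X_1$ to $Z_2$.} Put $v=\dot Z_2/(K_1Z_2)$. The function
$\zeta=Z_2(1+v)$ solves $\dot\zeta=kX_1(1+v_1)-\kappa_2\zeta$. So $1+v>0$ by
\eqref{eq:filter}. Taking the logarithmic derivative of
$K_1v+\kappa_2=kX_1/Z_2>0$, we get $v_1-v=\dot v/(K_1v+\kappa_2)$. By convexity
of $g$,
\[
g(1+v_1)-g(1+v)\ge\frac{v}{1+v}\,(v_1-v)=\frac{v\,\dot v}{(1+v)(K_1v+\kappa_2)} .
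\]
The right-hand side is the derivative of a smooth function of $v$ on the interval
$v>\max\{-1,-\kappa_2/K_1\}$. Therefore
\begin{equation}
\label{eq:pass}
g(1+v_1)\succeq g(1+v).
\end{equation}

\emph{Step 5: the term $\tilde Z_3$.} Let $z_i=Z_i/Z_i^*$. The equation for $Z_2$
gives
\[
k\tilde Y=K_1(Z_2v+\tilde Z_2)+(\kappa_2-\nu)\tilde Z_2+k\tilde Z_3 .
\]
We multiply by $\tilde Z_3/(K_1Z_3^*N)$ and use \eqref{eq:adj} and $Z_2\le N$. This
yields
\[
\frac{k}{K_1Z_3^*}\,\frac{\tilde Z_3\tilde Y}{N}+g(1+v)
\succeq\frac{Z_2^*}{N}\Bigl[z_2\bigl((z_3-1)v+g(1+v)\bigr)+(z_2-1)(z_3-1)\Bigr].
\]
Since $g(z_3)+(z_3-1)v+g(1+v)=g\bigl(z_3(1+v)\bigr)\ge0$, the square bracket is at
least
\[
-z_2g(z_3)+(z_2-1)(z_3-1)=z_2\ln z_3-z_3+1=H+\dot H/\kappa_3,
\]
where $H=h(z_3)\ge0$ and we used $\dot z_3=\kappa_3(z_2-z_3)$. As
$\delta_3>\delta_2$, inequalities \eqref{eq:kappa} and \eqref{eq:Nlow} give
$-\dot N\le\kappa_3N$. Thus
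\[
\frac{\dot H+\kappa_3H}{N}\ge\frac{d}{dt}\frac HN .
\]
Together with \eqref{eq:pass}, these inequalities show that
\[
\frac{\tilde Z_3\tilde Y}{N}\succeq-\frac{K_1Z_3^*}{k}\,g(1+v_1).
\]
Finally, by \eqref{eq:kappa},
\[
(\delta_3-\delta_2)Z_3^*\le\kappa_3Z_3^*=\gamma Z_2^*\le\kappa_2Z_2^*=kX_1^* .
\]
This proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{remark}
Case (c) allows one to add to \eqref{eq:SICA} direct transfers between $A$ and
$C_H$, and excess mortality in $C_H$. It contains the three-stage progression model
with amelioration and $d_1\le d_2\le d_3$. Since some $b_i$ may vanish, it also
contains the TB-only sub-model of \cite{ST15} when there is no reinfection: the
three classes are then the latent, infectious and recovered individuals.
\end{remark}

\subsection{Instability with four infected classes}

We now show that case (c) does not extend to $n=4$. The example has a short and
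highly infectious first stage. It is a finite-dimensional version of the mechanism
found by Thieme and Castillo-Chavez \cite{TCC}.

\begin{theorem}
\label{thm:four}
Among the models \eqref{eq:model} with $n=4$, $d_1=d_2=d_3=0$ and $R_0>1$, there are
some for which $\Sigma^*$ is unstable, and some that have a nonconstant periodic
solution in the open orthant.
\end{theorem}

\begin{proof}
For $c,\varepsilon>0$, put $a=c/\varepsilon$ and
$\varrho=1+3\varepsilon+\varepsilon^2/c$. Take
\[
q_{12}=a,\qquad q_{23}=q_{34}=d_4=1,\qquad b_1=\varrho a,
\]
and let all other $q_{il}$, $d_i$ and $b_i$ be zero. Consider first the limiting value
$\mu=0$. Then $R_0=\varrho$, $T=3+1/a$ and $(R_0-1)/T=\varepsilon$. Formula
\eqref{eq:EE} still gives a positive equilibrium, which depends smoothly on
$(c,\mu)$ near $\mu=0$. The linearized incidence is
\[
\tilde J=a\tilde X_1+\varepsilon\tilde S-(\varepsilon/\varrho)\tilde N .
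\]
The transfer functions from $\tilde J$ to $\tilde X_1$, $\tilde S$ and $\tilde N$
are, respectively,
\[
\frac1{z+a},\qquad-\frac1z,\qquad-\frac{a}{z(z+a)(z+1)^3}.
\]
So the characteristic polynomial of the Jacobian at $\Sigma^*$ is
\begin{align*}
\chi(z)&=z(z+a)(z+1)^3\Bigl[1-\frac a{z+a}+\frac\varepsilon z
-\frac{\varepsilon a}{\varrho\,z(z+a)(z+1)^3}\Bigr]\\
&=(z+1)^3(z^2+\varepsilon z+c)-c/\varrho .
\end{align*}
It extends smoothly to $\varepsilon=0$, where it equals $z\chi_0(z)$ with
\[
\chi_0(z)=z(z+1)^3+c(z^2+3z+3).
\]
For $c=8/3$ we have $\chi_0(z)=(z^2+3)(z^2+3z+8/3)$, and the five roots of
$z\chi_0$ are simple. The root $z(c)$ through $i\sqrt3$ satisfies
\[
z'(8/3)=\frac{9}{2(1-9i\sqrt3)},\qquad \operatorname{Re}z'(8/3)=\frac9{488}>0 .
\]

Fix a short compact interval of values of $c$ around $8/3$, and then a small
$\varepsilon>0$. As $c$ runs through the interval, a pair of simple nonreal roots of
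$\chi$ crosses the imaginary axis with positive speed. Two other roots have real
part near $-3/2$. The fifth root is real, and it is nonzero because
$\chi(0)=c(1-1/\varrho)>0$. These properties of the spectrum, and the inequality
$R_0>1$, persist for small $\mu>0$. Fix such a $\mu$. After the crossing, $\Sigma^*$
is unstable.

The Hopf bifurcation theorem states that, when a simple pair of nonreal eigenvalues
crosses the imaginary axis transversally and no other eigenvalue lies on that axis,
there are nonconstant periodic solutions arbitrarily near the equilibrium, for
parameter values arbitrarily near the crossing. This gives the second assertion.
\end{proof}

\section{Analysis of the full model}
\label{sec:full}

The coinfection model of \cite{ST15} adds to \eqref{eq:SICA} the individuals with
latent, active and recovered TB ($L_T$, $I_T$, $R$), their HIV-positive counterparts
($L_{TH}$, $I_{TH}$, $R_H$), and those with AIDS and active TB ($A_T$). In this
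section the parameters are named as in \cite{ST15}. They are all positive, with
$\beta_1'\le1$, $r\le1$ and $\theta:=1-p-q\ge0$. The equations are
\begin{equation}
\label{eq:full}
\begin{cases}
\dot S=\Lambda-(\lambda_T+\lambda_H+\mu)S,\\
\dot L_T=\lambda_T(S+\beta_1'R)-C_4L_T,\\
\dot I_T=k_1L_T-(C_5+\delta\lambda_H)I_T,\\
\dot R=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\lambda_H+\mu)R,\\
\dot I_H=\lambda_H(S+R)-(C_1+\psi\lambda_T)I_H+\alpha_1A+\omega_1C_H,\\
\dot A=\rho_1I_H+\omega_2R_H-C_2A,\\
\dot C_H=\phi I_H+p\rho_2I_{TH}+r\tau_3L_{TH}-C_3C_H,\\
\dot L_{TH}=\beta_2'\lambda_TR_H-C_6L_{TH},\\
\dot I_{TH}=\delta\lambda_HI_T+\psi\lambda_TI_H+\alpha_2A_T+k_2L_{TH}-C_7I_{TH},\\
\dot R_H=q\rho_2I_{TH}+(1-r)\tau_3L_{TH}-(\beta_2'\lambda_T+\omega_2+\mu)R_H,\\
\dot A_T=\theta\rho_2I_{TH}-C_8A_T,
\end{cases}
\end{equation}
where $C_4=k_1+\tau_1+\mu$, $C_5=\tau_2+d_T+\mu$, $C_6=k_2+\tau_3+\mu$,
$C_7=\rho_2+d_T+\mu$ and $C_8=\alpha_2+d_{TA}+\mu$. Here $N$ is the sum of the eleven
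compartments, $\mathcal I=I_T+I_{TH}+A_T$, and
\[
\lambda_T=\frac{\beta_1\mathcal I}{N},\qquad
\lambda_H=\frac{\beta_2}{N}\bigl[I_H+I_{TH}+L_{TH}+R_H+\eta_CC_H+\eta_A(A+A_T)\bigr].
\]
Define
\[
T_H=\frac{C_8+\theta\rho_2}{C_7C_8-\alpha_2\theta\rho_2},\qquad
T_A=\frac{1+\alpha_2T_H}{C_8},\qquad T_I=\max\Bigl\{T_H,\frac1{C_5}\Bigr\},
\]
and
\[
\widehat R_2=\beta_1\max\Bigl\{\frac{k_1T_I}{C_4},\ \psi T_H,\
\frac{\beta_2'k_2T_H}{C_6}\Bigr\}.
\]

\begin{theorem}
Let $R_1>1$, and consider a nonnegative solution of \eqref{eq:full} with
$I_H(0)+A(0)+C_H(0)>0$. If $\mathcal I(t)\to0$, then $(S,I_H,A,C_H)\to\Sigma_H$ and
the other seven compartments tend to zero. The condition $\mathcal I(t)\to0$ always
holds when $\widehat R_2<1$.
\end{theorem}

\begin{proof}
As before, $N$ stays between two positive constants. Suppose that $\mathcal I\to0$.
Then $\lambda_T\to0$, so $L_T,L_{TH}\to0$, and then $R,R_H\to0$. The $\omega$-limit
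set of the solution is therefore a compact invariant set of \eqref{eq:SICA}.

Let $\cL$ and $F$ be the linear functions of $(I_H,A,C_H)$ associated with
\eqref{eq:SICA}. Both have positive coefficients. Since $\lambda_H\ge F/N$ and
$\beta_2I_H\le F$, system \eqref{eq:full} gives
\[
\dot\cL\ge\Bigl(R_1\frac SN-\frac{R_1\psi\lambda_T}{\beta_2}-1\Bigr)F .
\]
So $\cL$ remains positive at finite times. When $t$ is large and $\cL$ is small,
$S/N$ is close to one and the right-hand side is positive. Hence
$\inf_{t\ge0}\cL(t)>0$. By Theorem~\ref{thm:main}, the $\omega$-limit set is
$\{\Sigma_H\}$.

Now let $\widehat R_2<1$, and put
\[
\mathcal M=T_I\Bigl(\frac{k_1}{C_4}L_T+I_T\Bigr)
+T_H\Bigl(\frac{k_2}{C_6}L_{TH}+I_{TH}\Bigr)+T_AA_T .
\]
We have $C_7T_H=1+\theta\rho_2T_A$, $C_8T_A=1+\alpha_2T_H$, $C_5T_I\ge1$ and
$T_I\ge T_H$. Hence
\[
\dot{\mathcal M}\le\lambda_T\Bigl[\frac{k_1T_I}{C_4}(S+\beta_1'R)+\psi T_HI_H
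+\frac{\beta_2'k_2T_H}{C_6}R_H\Bigr]-\mathcal I\le(\widehat R_2-1)\,\mathcal I .
\]
So $\mathcal I$ is integrable on $[0,\infty)$. Its derivative is bounded, and thus
$\mathcal I\to0$.
\end{proof}

\section{Final comments and future work}
\label{sec:final}

Corollary~\ref{cor:SICA} determines the long-time behavior of the SICA model for
every $R_1>1$. For general models with three infected classes, we do not know how far
the condition $d_1\le\min\{d_2,d_3\}$ can be weakened. Proposition~\ref{prop:crit}
holds for every $n$, and may apply to transfer graphs other than those of
Theorem~\ref{thm:main}. We have not determined the stability of the periodic
solutions of Theorem~\ref{thm:four}. For the coinfection model, the bound
$\widehat R_2<1$ is only a sufficient condition for the extinction of TB, and our
results say nothing about solutions along which both diseases persist.

\end{document}
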